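# The Price of Structural Sparsity with a Black-Box Weak Learner

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed-norm boosting selects features that serve many tasks or classes at once. A classical weak learner solves one binary problem at a time. We ask how much sharing can be achieved through such a learner, even an exact one, and determine the answer up to universal constants. Suppose that $k$ tasks have $\ell_1/\ell_\infty$ margin $\gamma$. Then $O(\gamma^{-2}\ln(1/\varepsilon))$ shared features suffice for error $\varepsilon$, whatever the value of $k$. For a booster limited to $T$ calls to the weak learner, with $T$ above a fixed polynomial threshold, the optimal worst-case number of features is

$$\Theta\left(\frac{\ln(1/\varepsilon)}{\gamma^2}\,\max\left\{1,\ \frac{\min\{k,\ 1/(\varepsilon\gamma^2)\}}{\ln T}\right\}\right).$$

Up to $1/(\varepsilon\gamma^2)$ tasks, no booster improves on the guarantee of separate boosting by more than a factor $O(\ln T)$. Beyond that point, additional tasks are free. We also give the tight bound for multiclass problems, where no such saturation occurs. Finally, the best approximation factor for the $\ell_1/\ell_2$ and $\ell_1/\ell_\infty$ regularized multitask log-loss is $\Theta(\max\{1,\sqrt{k/\ln T}\})$.

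**Keywords:** Boosting, group sparsity, feature induction, oracle complexity.

## 1. Introduction and problem setting

Duchi and Singer (2009) introduced boosting algorithms whose mixed-norm penalties make tasks or classes share features. Their induction and termination rules examine the vector of correlations between a candidate feature and all the tasks. When the features are listed explicitly, the best candidate is found by a scan. Boosting is also used with implicit classes, such as decision trees, which are reached through a binary weak learner. That learner maximizes one linear function of the hypothesis, whereas the structural rules call for maximizing a norm. We ask whether the shared features can still be found, by any algorithm.

We identify a hypothesis with its vector $h\in[-1,1]^m$ of values on $m$ examples. The class $\mathcal H$ is finite and closed under negation. A weight matrix $W$ has a row $\bar w_h\in\mathbb R^k$ for each $h\in\mathcal H$, and its *features* are the hypotheses with nonzero rows. We write

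$$f_r(i)=\sum_h w_{h,r}h_i,\qquad \|W\|_{1,p}=\sum_h\|\bar w_h\|_p .$$

In the multitask setting (MT), the labels are $y_{ir}\in\{\pm1\}$ and the margins are $z_{ir}=y_{ir}f_r(i)$. The error is the fraction of pairs $(i,r)$ with $z_{ir}\le0$. In the multiclass setting (MC), there are $k\ge2$ classes and $z_{ir}=f_{y_i}(i)-f_r(i)$ for $r\ne y_i$. The error is the fraction of examples with some $z_{ir}\le 0$. An instance *has margin* $\gamma$ if some $U$ with $\|U\|_{1,\infty}\le1$ makes all margins at least $\gamma$.

The *weak learner* receives $c\in\mathbb R^m$, which encodes weights $|c_i|$ and binary labels $\operatorname{sign}(c_i)$. It returns a maximizer of $c\cdot h$ over $\mathcal H$, breaking ties by a fixed order that is part of the instance. A *booster* is any randomized algorithm that knows the labels and the parameters, sees $\mathcal H$ only through the weak learner, and outputs a matrix whose features are among the answers it received. Its computation is unrestricted. In particular, it may refit and prune freely.

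Let $N(k,\gamma,\varepsilon,T)$ be the least $N$ for which some booster, making at most $T$ calls, attains error at most $\varepsilon$ with at most $N$ features. This must hold with probability at least $2/3$ on every instance with margin $\gamma$. Put

$$\text{MT: }\ \Lambda=\ln\frac1\varepsilon,\quad \kappa=\min\Big\{k,\frac1{\varepsilon\gamma^2}\Big\};\qquad\qquad \text{MC: }\ \Lambda=\ln\frac k\varepsilon,\quad \kappa=k .$$

We assume, for a sufficiently large universal constant $C_0$, that

$$0<\gamma\le\tfrac1{40},\qquad 0<\varepsilon\le\tfrac1{4000},\qquad T\ge (C_0\kappa\Lambda/\gamma^2)^2. \tag{1}$$

Our main result (Theorems 4 and 9) is that in both settings

$$N(k,\gamma,\varepsilon,T)=\Theta\left(\frac{\Lambda}{\gamma^2}\max\Big\{1,\frac{\kappa}{\ln T}\Big\}\right). \tag{2}$$

All implied constants are universal, and we have not optimized them.

When $\mathcal H$ can be scanned, the answer is $\Theta(\Lambda/\gamma^2)$. The second factor in Eq. (2) is therefore the price of the black box. With many tasks and polynomially many calls, the number of features is of order $\ln(1/\varepsilon)/(\varepsilon\gamma^4\ln T)$. Independence of $k$ survives, but the exponential decay of the error that characterizes boosting is lost.

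In Sec. 2 we give the progress bound on which our booster rests. In Sec. 3 we show how to induce features through the weak learner, and in Sec. 4 we prove the matching lower bound. Sec. 5 treats the regularized loss and its termination rule. Two auxiliary lemmas are proved in the appendices.

**Related work:** Shalev-Shwartz et al. (2011) and Bairaktari et al. (2022) bound the number of shared features when each feature is chosen by a joint score over all classes or tasks. Our score, a weighted sum of squared edges, is of the kind used in the latter paper. JointBoost (Torralba et al., 2007) reduces joint selection to binary problems indexed by subsets of classes, and replaces the exponential search by a heuristic. Output-code boosting (Schapire, 1997) and factorized AdaBoost.MH (Kégl, 2013; Zou and Xu, 2026) also form binary problems from vote vectors. A mixed-norm margin promises that some such problem has an edge, but does not identify it.

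For one task, the order $\gamma^{-2}\ln(1/\varepsilon)$ goes back to Freund (1995). Brukhim et al. (2021, 2023) study the dependence on $k$ when the weak learner is itself multiclass. The factor $\sqrt{k/\ln k}$ is known from norm maximization over convex bodies given by oracles (Brieden et al., 2001; Khot and Naor, 2008), and our random vote vectors come from that literature. Those results concern a single selection step and do not bound the size of a fitted model.

Our upper bound also uses smooth weights, as in Barak et al. (2009), and exhaustive sampling, as in Arora et al. (1995). Our lower bound hides planted hypotheses behind a code. Okoroafor (2026) uses this device to bound the sample complexity of multicalibration with an ERM oracle. To our knowledge, the trade-off in Eq. (2), its saturation in $k$, and Theorem 10 are new.

## 2. AdaBoost with smooth importance weights

For MT we use the log-loss with a free offset, and for MC the exp-loss:

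$$\Phi(W)=\min_{b\in\mathbb R}\Big\{\frac1{\varepsilon mk}\sum_{i,r}\ln\big(1+e^{b-z_{ir}}\big)-b\Big\}\ \ \text{[MT]},\qquad \Phi(W)=\ln\Big(\frac1{\varepsilon m}\sum_i\sum_{r\ne y_i}e^{-z_{ir}}\Big)\ \ \text{[MC]}.$$

Each potential defines importance weights $D$ and a matrix $G\in\mathbb R^{m\times k}$.

For MT, let $b$ be the minimizing offset and set

$$D_{ir}=\frac1{\varepsilon mk\,(1+e^{z_{ir}-b})},\qquad G_{ir}=y_{ir}D_{ir}.$$

Stationarity in $b$ gives $\sum D_{ir}=1$. The weights are smooth, in that $D_{ir}\le1/(\varepsilon mk)$.

For MC, let $D$ be the distribution proportional to $e^{-z_{ir}}$ on the pairs with $r\ne y_i$. Set $G_{ir}=-D_{ir}$ on those pairs, and $G_{i,y_i}=\sum_{r\ne y_i}D_{ir}$.

In both settings we define the column masses, the correlations, and the score by

$$\pi_r=\sum_i|G_{ir}|>0,\qquad g(h)=G^\top h,\qquad \chi(h)^2=\sum_r\frac{g_r(h)^2}{\pi_r}.$$

Since $|g_r(h)|\le\pi_r$ and $\sum_r\pi_r\le2$, we have $\chi(h)^2\le2$.

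**Lemma 1 (Progress bound)** *The following hold in both settings, at every $W$.*

*(i) $\Phi(0)\le\Lambda+1$, and $\Phi(W)<0$ implies that $W$ has error less than $\varepsilon$.*

*(ii) Adding the vector $\big(g_r(h)/(2\pi_r)\big)_r$ to row $h$ decreases $\Phi$ by at least $\chi(h)^2/8$.*

*(iii) If the instance has margin $\gamma$, then some $h^\star\in\mathcal H$ has $\chi(h^\star)^2\ge\gamma^2/2$.*

The proof, which adapts the bounds of Collins et al. (2002) and Duchi and Singer (2009), is in Appendix A. The lemma shows that a booster with access to $h^\star$ needs only $O(\Lambda/\gamma^2)$ features.

## 3. Feature induction through a binary weak learner

For a vote vector $v\in\mathbb R^k$, let $\|v\|_\pi^2=\sum_r\pi_rv_r^2$. If $h$ is the answer to the query $Gv$, then the Cauchy–Schwarz inequality and the symmetry of $\mathcal H$ give

$$\chi(h)\,\|v\|_\pi\ \ge\ v\cdot g(h)\ \ge\ |v\cdot g(h^\star)|. \tag{3}$$

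We therefore need a vote vector that correlates with the unknown vector $g(h^\star)$. The algorithm in Fig. 1 tries two kinds. The first kind is random. The second is obtained by guessing the values of $h^\star$ on a few examples.

```
INPUT: labels; accuracy ε; integer L ≥ 1
SET W = 0
WHILE Φ(W) ≥ 0
    COMPUTE G and π
    // Random votes
    REPEAT ⌈8 e^L⌉ times
        DRAW ξ ~ N(0, I_k);  SET v_r = ξ_r / √π_r;  QUERY Gv
    // Guessed votes [MT only]
    DRAW examples i_1, ..., i_L independently and uniformly
    FOR each σ in {-1,+1}^L
        SET v_r = (m / (L π_r)) Σ_l σ_l G[i_l, r];  QUERY Gv
    CHOOSE the answer h with the largest score χ(h)
    ADD (g_r(h) / (2 π_r))_r to row h of W
```

Figure 1: Boosting shared features with a binary weak learner.

We use the following tail bounds here and in later sections. Part (b) is a version of an inequality of Montgomery-Smith (1990). Both parts are proved in Appendix B.

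**Lemma 2 (Lower bounds on tails)**

*(a) If $\xi\sim N(0,I_k)$, $g\in\mathbb R^k$ and $0<L\le k$, then $(\xi\cdot g)^2\ge\frac L{3k}\|\xi\|_2^2\|g\|_2^2$ with probability at least $e^{-L}/8$.*

*(b) If $\sigma$ is uniform on $\{\pm1\}^n$, $c\in\mathbb R^n$ and $\theta\in[-1,1]^n$, then $c\cdot\sigma\ge c\cdot\theta$ with probability at least $e^{-4\|\theta\|_2^2}/144$.*

**Lemma 3 (Score of the induced feature)** *On an instance with margin $\gamma$, the hypothesis chosen in a round of Fig. 1 satisfies, conditionally on the earlier rounds,*

$$\mathbb E\,\chi(h)^2\ge\frac{\gamma^2}{10}\min\{1,L/\kappa\}.$$

**Proof** Write $g^\star=g(h^\star)$ and $\chi_\star=\chi(h^\star)$.

Apply Lemma 2(a) to the vector $(g_r^\star/\sqrt{\pi_r})_r$, with $\min\{L,k\}$ in place of $L$. By Eq. (3), with probability at least $1-1/e$ some random vote yields a squared score of at least $\chi_\star^2\min\{1,L/k\}/3$. Hence

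$$\mathbb E\,\chi(h)^2\ge\frac{\gamma^2}{10}\min\{1,L/k\},$$

which settles the case $\kappa=k$.

For MT we also have the guessed votes. For the analysis only, draw independent signs $\sigma_l$ with conditional means $h^\star_{i_l}$, and let $v$ be the corresponding vote. The algorithm tries all signs, so it tries $v$. This vector is an average of $L$ independent copies of a vector $V$ with $\mathbb EV_r=g_r^\star/\pi_r$. By smoothness,

$$\mathbb E\|V\|_\pi^2=m\sum_r\frac1{\pi_r}\sum_iD_{ir}^2\le m\sum_r\frac1{\varepsilon mk}=\frac1\varepsilon .$$

Thus $\mathbb E[v\cdot g^\star]=\chi_\star^2$ and $\mathbb E\|v\|_\pi^2\le\chi_\star^2+1/(\varepsilon L)$. The chosen hypothesis satisfies $v\cdot g^\star\le\chi(h)\|v\|_\pi$. Taking expectations and applying Cauchy–Schwarz,

$$\mathbb E\,\chi(h)^2\ge\frac{\chi_\star^4}{\chi_\star^2+1/(\varepsilon L)}\ge\frac{\chi_\star^2}2\min\{1,\varepsilon L\chi_\star^2\}\ge\frac{\gamma^2}8\min\{1,L\varepsilon\gamma^2\}.\qquad\blacksquare$$

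**Theorem 4 (Upper bound)** *Under Eq. (1), $N(k,\gamma,\varepsilon,T)=O\big(\Lambda\gamma^{-2}\max\{1,\kappa/\ln T\}\big)$.*

**Proof** By Lemma 1, the sum of $\chi(h)^2/8$ over all executed rounds is at most $\Lambda+2$. By Lemma 3, each executed round contributes at least $\eta=\gamma^2\min\{1,L/\kappa\}/80$ in conditional expectation. The expected number of rounds is therefore at most $(\Lambda+2)/\eta$.

Abort the run if it exceeds $3(\Lambda+2)/\eta$ rounds. By Markov's inequality this happens with probability at most $1/3$. Otherwise the error is less than $\varepsilon$, and each round has added at most one feature.

Take $L=\lfloor(\ln T)/4\rfloor$. By Eq. (1) there are at most $\sqrt T$ rounds, and each makes at most $10e^L\le\sqrt T$ calls. ∎

## 4. A matching lower bound

We build a class with two parts. A few *planted* hypotheses provide the margin. A large set of *decoys*, fixed before the labels are drawn, wins every query that the booster makes. Each decoy carries little information about the labels, so a model made of decoys must be large.

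We begin with the decoys. The next lemma is related to the results of Litvak et al. (2005) on random polytopes. We need the inclusion with no loss of a constant factor.

**Lemma 5 (Decoys)** *For every $m$ and $t>0$ there is a set $\mathcal D\subseteq\{\pm1\}^m$, closed under negation and containing the all-ones vector, such that $|\mathcal D|\le300(m+1)^2e^{4t}$ and*

$$\operatorname{conv}\mathcal D\ \supseteq\ \mathcal E_t:=\{\theta\in[-1,1]^m:\|\theta\|_2^2\le t\}.$$

**Proof** Sauer's lemma states that a family of VC dimension $n$ cuts at most $(n'+1)^n$ subsets from $n'$ points. Closed halfspaces thus cut at most $2^{(m+1)^2}$ subsets from $\{\pm1\}^m$.

Let $\beta=e^{-4t}/144$ and draw $\lceil(m+1)^2/\beta\rceil$ uniform sign vectors. They miss a fixed set of measure at least $\beta$ with probability at most $e^{-(m+1)^2}$. Hence some draw meets every closed halfspace of measure at least $\beta$. By Lemma 2(b), for every $\theta\in\mathcal E_t$ and every $c$, this draw contains an $h$ with $c\cdot h\ge c\cdot\theta$. No hyperplane can then strictly separate $\theta$ from its convex hull. Finally, add the all-ones vector and all negations. ∎

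**The labels** Put $\tau=40\gamma\le1$. We use $d=KM$ label coordinates, divided into $M$ groups of size $K$, and a probability $\delta$:

$$\begin{aligned}
&\text{MT:}&&\delta=8\varepsilon,&&K=\min\{k,\lfloor1/\delta\rfloor\},&&M=\min\{\lfloor k/K\rfloor,\lfloor1/\tau^2\rfloor\};\\
&\text{MC:}&&\delta=8\varepsilon/(k-1),&&K=k-1,&&M=1.
\end{aligned}$$

In both cases $\delta\le1/500$, $K\delta\le1$, $M\tau^2\le1$, and $\ln(1/\delta)=\Theta(\Lambda)$. Moreover, $d=\Theta(\kappa)$. To see this for MT, note that $d\le\min\{k,1/(\delta\tau^2)\}$. If $M=\lfloor k/K\rfloor$, then $d\ge k/2$. Otherwise $K=\lfloor1/\delta\rfloor$ and $d\ge1/(4\delta\tau^2)$.

Let $m=\lceil(C_1d/(\delta\gamma))^4\rceil$, where the universal constant $C_1$ is large enough that

$$m\ge100M^2/\delta^2,\qquad \tau^2\delta m\ge(d+1)\ln\big(m(d+1)^2+1\big)+\ln\big(300(m+1)^2\big). \tag{4}$$

Draw $B\in\{0,1\}^{m\times d}$ as follows. Independently for each example and each group, at most one coordinate is set to $1$, and each coordinate is chosen with probability $\delta$.

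For MT, the $k$ tasks are copies of the $d$ columns of $2B-1$, and each column is used at least $\lfloor k/d\rfloor$ times. For MC, the classes are $0,\dots,d$. Example $i$ has class $r$ if $B_{ir}=1$, and class $0$ if its row is zero.

Let $A$ have entries $B_{ir}-\delta$. Its rows $a_i$ are independent and centered, with covariance $\Sigma\preceq\delta I$. Each group contributes at most $1$ to $\|a_i\|_2^2$, so $\|a_i\|_2^2\le M$. Call $B$ *typical* if

$$\|A\|_{\rm op}^2\le2\delta m\qquad\text{and}\qquad \tfrac12\delta md\le\sum_{i,r}B_{ir}\le\tfrac32\delta md .$$

We have $\mathbb E\|A^\top A-m\Sigma\|_F^2\le mM^2$ and $\operatorname{Var}\sum B_{ir}\le\delta md$. By Chebyshev's inequality and Eq. (4), $B$ is typical with probability at least $0.98$.

**The hypotheses** Set

$$s=\lceil2\gamma^{-2}\ln(200md)\rceil,\qquad J=\min\{d,\ln(200sT)\},\qquad t=6\tau^2\delta mJ .$$

For large $C_0$, Eq. (1) gives $s\le T$, and so $1\le J\le\min\{d,3\ln T\}$. Fix $\mathcal D$ from Lemma 5. It does not depend on $B$.

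Draw $v_1,\dots,v_s$ independently and uniformly from $[-1,1]^d$, and let $\theta_j=\sin(\tau Av_j)$ entrywise. Given these vectors, draw $h_j\in\{\pm1\}^m$ with independent entries and mean $\theta_j$. The class is

$$\mathcal H=\mathcal D\quad\text{if }J=d,\qquad\qquad \mathcal H=\mathcal D\cup\{\pm h_1,\dots,\pm h_s\}\quad\text{if }J<d .$$

The decoys come first in the tie-breaking order.

**Lemma 6 (Margin)** *Given any typical $B$, the instance has margin $\gamma$ with probability at least $0.99$.*

**Proof** Let $a$ be a row of $A$ and let $v$ be uniform on $[-1,1]^d$. By independence and symmetry,

$$\mathbb E[v_r\sin(\tau a\cdot v)]=\mathbb E[v_r\sin(\tau a_rv_r)]\cdot\mathbb E\cos\Big(\tau\sum_{r'\ne r}a_{r'}v_{r'}\Big).$$

The last factor is at least $1-\tau^2M/6\ge5/6$. If $a_r=-\delta$, the product is nonpositive. If $a_r=1-\delta$, then $\sin x\ge5x/6$ on $[0,1]$ shows that the product is at least $\frac{25}{108}\tau(1-\delta)\ge8\gamma$.

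Let $\phi_j=h_j$ if $J<d$ and $\phi_j=\theta_j$ if $J=d$, and define

$$F_r(i)=\frac1s\sum_{j=1}^sv_{j,r}\,\phi_{j,i}-4\gamma .$$

By Hoeffding's inequality, all $md$ averages are within $\gamma$ of their means, except with probability $2md\,e^{-s\gamma^2/2}\le0.01$. When they are, $F_r(i)\ge3\gamma$ where $B_{ir}=1$, and $F_r(i)\le-3\gamma$ elsewhere.

The predictor $F$ combines the $\phi_j$ and the all-ones hypothesis with mixed norm at most $1+4\gamma\le2$. If $J=d$, then $\|\theta_j\|_2^2\le2\tau^2\delta md\le t$. Each $\theta_j$ is then a convex combination of decoys, and substituting these combinations does not increase the mixed norm.

For MT, copy the columns of $F/2$ to the tasks. For MC, append a zero column for class $0$. Neither operation changes the norm, and all margins are at least $\gamma$. ∎

**Lemma 7 (The planted hypotheses stay hidden)** *Given any typical $B$, a booster making at most $T$ calls receives only decoys with probability at least $0.99$.*

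**Proof** We may assume that $J=\ln(200sT)<d$. Fix a query $c$. The support function of $\mathcal E_t$ is the infimal convolution of the support functions of the cube and the ball. Hence there is a vector $b$ with

$$\|c-b\|_1+\sqrt t\,\|b\|_2=\max_{\theta\in\mathcal E_t}c\cdot\theta\le\max_{h\in\mathcal D}c\cdot h .$$

Therefore $h_j$ or $-h_j$ can strictly beat the decoys only if $|b\cdot h_j|>\sqrt t\,\|b\|_2$. This is impossible when $b=0$, so assume $b\ne0$.

The function $v\mapsto b\cdot\sin(\tau Av)$ is odd and has Lipschitz constant at most $\tau\|A\|_{\rm op}\|b\|_2$. The uniform law on $[-1,1]^d$ is a $1$-Lipschitz image of the standard Gaussian law. We use Gaussian concentration: a $\beta$-Lipschitz function $\psi$ of a standard Gaussian vector satisfies $\mathbb Ee^{\alpha(\psi-\mathbb E\psi)}\le e^{\alpha^2\beta^2/2}$ for all real $\alpha$ (Boucheron et al., 2013, Theorem 5.5). Together with Hoeffding's lemma for $h_j$ given $v_j$, this yields

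$$\mathbb E\,e^{\alpha\, b\cdot h_j}\le\exp\Big(\tfrac12\alpha^2\|b\|_2^2\,(1+2\tau^2\delta m)\Big)\le\exp\Big(\tfrac32\alpha^2\|b\|_2^2\,\tau^2\delta m\Big).$$

Consequently,

$$\Pr\big(|b\cdot h_j|>\sqrt t\,\|b\|_2\big)\le2e^{-t/(6\tau^2\delta m)}=2e^{-J}=\frac1{100sT}.$$

Now fix the booster's random choices and run it, for at most $T$ calls, against $\mathcal D$ alone. Given $B$, its queries do not depend on the planted hypotheses. By a union bound, with probability at least $0.99$ no planted hypothesis strictly wins any of these queries. On that event, induction on the calls shows that the run against $\mathcal H$ is the same run. ∎

**Lemma 8 (Few decoys cannot fit the labels)** *Let $1\le N\le d\ln(1/\delta)/(480\tau^2J)$. The probability that $B$ is typical and that some matrix supported on $N$ decoys has error at most $\varepsilon$ is at most $0.01$.*

**Proof** We first turn such a matrix into an estimate $\hat B\in\{0,1\}^{m\times d}$ that differs from $B$ in at most $\delta md/4$ entries.

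For MT, keep the most accurate copy of each column and record where its prediction is positive. Each column has at least $k/(2d)$ copies, so there are at most $2\varepsilon md=\delta md/4$ differences. For MC, let $\hat B_{ir}=1$ when class $r\ge1$ has the strictly largest score on example $i$. There are at most $2\varepsilon m=\delta md/4$ differences.

Next we count the possible estimates. Once the $N$ decoys are chosen, $\hat B$ is determined by which of at most $m(d+1)^2$ linear forms in $N(d+1)$ weights are positive. By Sauer's lemma and Eq. (4), $\hat B$ lies in a family, independent of $B$, of size at most

$$|\mathcal D|^N\big(m(d+1)^2+1\big)^{N(d+1)}\le e^{5tN}\le\delta^{-\delta md/16}.$$

Fix a member $\hat B$ of this family and put $u=\delta md/4$. If $\hat B$ is within $u$ entries of a typical $B$, then it has at most $2\delta md$ ones, and the overlap $X=\sum\hat B_{ir}B_{ir}$ is at least $u$. For a matrix $\hat B$ with at most $2\delta md$ ones, $X$ is a sum of independent Bernoulli variables, one for each example and group, with total mean $\mu\le2\delta^2md$. The Chernoff bound and $\delta\le1/500$ give

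$$\Pr(X\ge u)\le(e\mu/u)^u\le(8e\delta)^u\le\delta^{\delta md/8}.$$

A union bound over the family gives $\delta^{\delta md/16}\le0.01$. ∎

**Theorem 9 (Lower bound)** *Under Eq. (1), $N(k,\gamma,\varepsilon,T)=\Omega\big(\Lambda\gamma^{-2}\max\{1,\kappa/\ln T\}\big)$. This holds even for $\pm1$-valued hypotheses and samples of size polynomial in $\kappa$, $1/\gamma$ and $1/\varepsilon$.*

**Proof** By Lemma 6, the random instance has margin $\gamma$ with probability at least $0.97$. A booster as in the definition of $N(k,\gamma,\varepsilon,T)$ therefore succeeds on it with probability more than $1/2$.

If the booster's feature budget is in the range of Lemma 8, then by Lemmas 7 and 8 it succeeds with probability at most $0.02+0.01+0.01$. A model with no features has error $1$. Hence

$$N(k,\gamma,\varepsilon,T)>\frac{d\ln(1/\delta)}{480\,\tau^2J}\ge\frac{\ln(1/\delta)}{480\,\tau^2}\max\Big\{1,\frac d{3\ln T}\Big\}.\qquad\blacksquare$$

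**Explicit classes** When $J=d$, the proof bounds the size of every accurate model over $\mathcal H$, however it is found. Together with Lemma 1, this shows that $\Theta(\Lambda/\gamma^2)$ is the right order when $\mathcal H$ can be scanned.

**The number of calls** With $L=1$, the algorithm of Fig. 1 needs $O(\kappa\Lambda/\gamma^2)$ calls. Conversely, a booster has no more features than calls. Theorem 9, at the smallest $T$ allowed by Eq. (1), thus shows that $\Omega\big(\kappa\Lambda/(\gamma^2\ln(\kappa\Lambda/\gamma))\big)$ calls are needed to reach error $\varepsilon$, even if sparsity is of no concern.

## 5. Mixed-norm regularization and termination

We now turn to the multitask objective of Duchi and Singer, with no margin assumption:

$$Q(W)=\mathcal L(W)+\lambda\|W\|_{1,p},\qquad \mathcal L(W)=\sum_{i,r}\ln(1+e^{-z_{ir}}),\qquad p\in\{2,\infty\}.$$

In this section $G_{ir}=y_{ir}/(1+e^{z_{ir}})$, so that $g(h)=G^\top h$ is the negative gradient of $\mathcal L$ in row $h$. Let $\|\cdot\|_*$ be the norm dual to $\ell_p$. Their rule stops induction when $\|g(h)\|_*\le\lambda$ for all $h$. A weak learner can test this condition only approximately. The next theorem quantifies the resulting loss and shows that no other method avoids it.

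**Theorem 10 (Approximating the regularized loss)** *There is a universal constant $C$ with the following property. Let $p\in\{2,\infty\}$ and $T\ge(2k)^C$, and consider all instances with $k$ tasks and $\lambda\ge mk\,T^{-1/8}$. The best factor $\alpha$ for which a booster with $T$ calls guarantees $Q(W)\le\alpha\min Q$ with probability at least $2/3$ is*

$$\Theta\big(\max\{1,\sqrt{k/\ln T}\}\big).$$

**Proof** We start with the upper bound. Let $L=\min\{k,(\ln T)/16\}$ and $\rho=\sqrt{3k/L}$, and begin at $W=0$. In each round make $\lfloor\sqrt T\rfloor$ independent queries $G\xi$, where $\xi$ is Gaussian if $p=2$ and a uniform sign vector if $p=\infty$. If some answer has $\|g(h)\|_*\ge2\lambda$, add it and minimize $Q$ over all hypotheses added so far. Otherwise stop.

To bound the number of rounds, let $h$ be an added hypothesis. Choose $u$ with $\|u\|_p=1$ and $u\cdot g(h)\ge2\lambda$. Since $\|g(h)\|_*\le mk$, the step $\eta=\lambda/(mk)$ is at most $1/2$. The log-loss has second derivative at most $1/4$, so adding $\eta u$ to row $h$ changes $Q$ by at most

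$$-2\lambda\eta+\tfrac18mk\,\eta^2+\lambda\eta\le-\frac{\lambda^2}{4mk}.$$

As $Q(0)=mk\ln2$, there are at most $4T^{1/4}$ rounds, and hence at most $T$ calls.

Every answer satisfies $\|\xi\|_p\|g(h)\|_*\ge|\xi\cdot g(h^\star)|$, where $h^\star$ now maximizes $\|g(\cdot)\|_*$. Apply Lemma 2(a) if $p=2$, and Lemma 2(b) with $\theta=\sqrt{L/k}\,\operatorname{sign}g(h^\star)$ if $p=\infty$. In either case, a query returns $\|g(h)\|_*\ge\|g(h^\star)\|_*/\rho$ with probability at least $T^{-1/4}/144$. For large $C$, with probability at least $2/3$ every round contains such a query. Then $\|g(h)\|_*\le2\rho\lambda$ for all $h\in\mathcal H$ at termination.

The final $W$ is optimal along its own ray, so $\sum_h\bar w_h\cdot g(h)=\lambda\|W\|_{1,p}$. Convexity gives, for every $U$,

$$Q(W)=\mathcal L(W)+\sum_h\bar w_h\cdot g(h)\le\mathcal L(U)+\sum_h\bar u_h\cdot g(h)\le2\rho\,Q(U).$$

For the lower bound, suppose that a booster guarantees a factor $\alpha$. We may assume that $1\le\alpha\le\sqrt k$. Take $\varepsilon=1/4000$ and $\gamma=1/(40\sqrt k)$, so that $\kappa=k$. Choose $R\ge1$ with $R=O(\ln2k)$ and $4\sqrt k\,Re^{-R/2}\le\varepsilon/2$. Given any instance with margin $\gamma$, run the booster with

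$$\lambda=mk\,e^{-R}\,\gamma\,k^{-1/p}.$$

For large $C$, this value of $\lambda$ is admissible and Eq. (1) holds.

If $U$ witnesses the margin, then $Q(RU/\gamma)\le2R\,mk\,e^{-R}$. A successful run therefore returns $W$ with

$$\mathcal L(W)\le2\alpha R\,mk\,e^{-R},\qquad S:=\|W\|_{1,2}\le k^{1/2-1/p}\|W\|_{1,p}\le2\alpha R\sqrt k/\gamma .$$

A pair with margin at most $R/2$ has loss at least $e^{-R/2}/2$. Such pairs make up a fraction at most $4\alpha Re^{-R/2}\le\varepsilon/2$.

We now sparsify $W$ by Maurey's sampling argument (Pisier, 1981). Draw $N$ hypotheses independently, with probabilities $\|\bar w_h\|_2/S$, and give each draw the row $S\bar w_h/(N\|\bar w_h\|_2)$. The resulting predictor $\hat f$ is unbiased, and $\mathbb E\sum_r(\hat f_r(i)-f_r(i))^2\le S^2/N$ for each $i$. The expected fraction of pairs whose prediction moves by at least $R/2$ is thus at most $16\alpha^2/(\gamma^2N)$.

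For $N=\lceil32\alpha^2/(\varepsilon\gamma^2)\rceil$, some draw has error at most $\varepsilon$, and the booster can find it with no further calls. Theorem 9 now gives $\alpha^2=\Omega(\max\{1,k/\ln T\})$. ∎

For $p=2$ there is a simple point of comparison. The plain $\ell_1$ objective separates over the tasks, and its minimizer is already a $\sqrt k$-approximation for $Q$, because $\|w\|_2\le\|w\|_1\le\sqrt k\|w\|_2$. No black-box booster improves this worst-case factor by more than $O(\sqrt{\ln T})$.

## 6. Conclusion

Selecting a feature for many tasks at once is a strictly stronger primitive than exact binary weak learning, and we have measured the gap up to constants. In multiclass problems, polynomially many calls leave a gap that is nearly linear in the number of classes. In multitask problems the gap stops growing at $1/(\varepsilon\gamma^2)$ tasks, because from then on it is cheaper to guess the best feature on a few examples than to guess its votes on the tasks. Our bounds concern training error and are worst-case over hypothesis classes, and the classes we construct can be exponentially large. We have not determined how the trade-off changes when the size or VC dimension of the class is also bounded.

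## References

S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. In *STOC*, 1995.

K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, and L. Zakynthinou. Multitask learning via shared features: Algorithms and hardness. arXiv:2209.03112, 2022.

B. Barak, M. Hardt, and S. Kale. The uniform hardcore lemma via approximate Bregman projections. In *SODA*, 2009.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

N. Brukhim, E. Hazan, S. Moran, I. Mukherjee, and R. E. Schapire. Multiclass boosting and the cost of weak learning. In *NeurIPS*, 2021.

N. Brukhim, A. Daniely, Y. Mansour, and S. Moran. Multiclass boosting: Simple and intuitive weak learning criteria. arXiv:2307.00642, 2023.

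M. Collins, R. E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 2002.

J. Duchi and Y. Singer. Boosting with structural sparsity. In *ICML*, 2009.

Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 1995.

B. Kégl. The return of AdaBoost.MH: Multi-class Hamming trees. arXiv:1312.6086, 2013.

S. Khot and A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM Journal on Computing*, 38, 2008.

A. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 195, 2005.

S. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 109, 1990.

P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

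R. E. Schapire. Using output codes to boost multiclass learning problems. In *ICML*, 1997.

S. Shalev-Shwartz, Y. Wexler, and A. Shashua. ShareBoost: Efficient multiclass learning with feature sharing. arXiv:1109.0820, 2011.

A. Torralba, K. Murphy, and W. Freeman. Sharing visual features for multiclass and multiview object detection. *IEEE TPAMI*, 29, 2007.

X. Zou and J. Xu. Factorized AdaBoost.MH achieves the same convergence rate as AdaBoost.MH. arXiv:2608.01091, 2026.

## Appendix A. Progress bound

**Proof of Lemma 1** (i) For MT, the choice $b=\ln\varepsilon$ gives $\Phi(0)\le1+\Lambda$. Suppose that at least $\varepsilon mk$ margins are nonpositive. Then for every $b$ the expression being minimized is at least $\ln(1+e^b)-b>0$, so $\Phi\ge0$. For MC, $\Phi(0)=\ln((k-1)/\varepsilon)$, and each misclassified example contributes at least $1$ to the sum in $\Phi$.

(ii) Suppose that adding a vector $w$ to row $h$ changes $z_{ir}$ by $x_{ir}$. Thus $x_{ir}=y_{ir}w_rh_i$ for MT, and $x_{ir}=(w_{y_i}-w_r)h_i$ for MC. In both cases

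$$\sum D_{ir}x_{ir}=w\cdot g(h),\qquad \sum D_{ir}x_{ir}^2\le2\sum_r\pi_rw_r^2 . \tag{5}$$

The change in $\Phi$ is at most $\sum D_{ir}(e^{-x_{ir}}-1)$. For MC this follows from $\ln u\le u-1$. For MT, keep the offset fixed and use

$$\ln(1+e^{b-z-x})-\ln(1+e^{b-z})=\ln\Big(1+\frac{e^{-x}-1}{1+e^{z-b}}\Big)\le\frac{e^{-x}-1}{1+e^{z-b}} .$$

With $w_r=g_r(h)/(2\pi_r)$ we have $|x_{ir}|\le1$. On this range $e^{-x}\le1-x+\frac34x^2$. By Eq. (5), the change is at most $-\frac12\chi(h)^2+\frac38\chi(h)^2=-\chi(h)^2/8$.

(iii) Let $U$ witness the margin. Averaging its margins under $D$ and using the identity in Eq. (5),

$$\gamma\le\sum_h\bar u_h\cdot g(h)\le\max_h\|g(h)\|_1\le\sqrt2\,\max_h\chi(h).\qquad\blacksquare$$

## Appendix B. Tail bounds

**Proof of Lemma 2** For probability measures $P'\ll P$ and an event $E$, Cauchy–Schwarz gives

$$P(E)\ge P'(E)^2\big/\,\mathbb E_P\big[(dP'/dP)^2\big]. \tag{6}$$

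(a) By rotation we may assume that $g$ is a multiple of the first basis vector. Eq. (6), with $P=N(0,1)$ and $P'=N(\sqrt L,1)$, gives $\Pr(\xi_1\ge\sqrt L)\ge e^{-L}/4$. Independently, $\sum_{r>1}\xi_r^2\le2k$ with probability at least $1/2$. When both events occur, $\xi_1^2/\|\xi\|_2^2\ge L/(L+2k)\ge L/(3k)$.

(b) By flipping signs we may assume that $c\ge0$, and then, replacing $\theta_i$ by $|\theta_i|$, that $\theta\ge0$. Obtain $\theta'$ by raising every entry of $\theta$ that exceeds $1/2$ to $1$. Then $c\cdot\theta'\ge c\cdot\theta$ and $\|\theta'\|_2^2\le4\|\theta\|_2^2$.

Let $P$ be uniform on $\{\pm1\}^n$, and let $P'$ be the product law with mean $\theta'$. The denominator in Eq. (6) is $\prod_i(1+\theta_i'^2)\le e^{4\|\theta\|_2^2}$. It remains to show that $X=c\cdot(\sigma-\theta')$ satisfies $P'(X\ge0)\ge1/12$.

This is clear if $X=0$ almost surely under $P'$. Otherwise, each nonconstant summand of $X$ is centered and has kurtosis $(1+3\theta_i'^2)/(1-\theta_i'^2)\le7/3$. Hence $\mathbb EX^4\le3(\mathbb EX^2)^2$, and Hölder's inequality gives $\mathbb E|X|\ge\sqrt{\mathbb EX^2/3}$. Finally,

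$$\tfrac12\,\mathbb E|X|=\mathbb E\max\{X,0\}\le\sqrt{\mathbb EX^2\cdot P'(X\ge0)},$$

so $P'(X\ge0)\ge1/12$. ∎
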